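# How Much Inventory a Commodity Market Needs to Have a Price Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trading model of Li et al., mean-field theory divides a fully connected market into excess producers, balanced agents and consumers. We ask whether this state is a pure Nash equilibrium when the number of agents $N$ is finite. Without inventory it is not, since no equilibrium can contain a balanced agent. With inventory level $v$ there is a sharp threshold. We take capacities at the quantiles of a continuous positive density on a bounded interval, with mean $\mu>0$. We assume that some agents remain net consumers, that $v=O(\mu)$, and that the total surplus exceeds the largest capacity by a fixed factor. For large $N$, equilibria then exist if $N^2v$ is a fixed factor above an explicit constant $\kappa(\mu)$, and do not exist if it is a fixed factor below. For rectangular capacities, equilibrium is lost through a price jump while every price is still locally optimal. In that case $\kappa(\mu)\sim1/(4J\sqrt{2\mu})$ as $\mu\to0$, where $J\approx0.622$ is the constant that locates the price turning point. Above the threshold, equilibria reproduce the mean-field prices as $N\to\infty$ and $v\to0$, including the turning point.

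Keywords: commodity prices; inventory; Nash equilibrium; Onsager reaction; finite-size threshold; turning point

## Introduction

There is evidence that in the California electricity crisis of 2000, generators raised prices by withholding output that their rivals could not replace [1]. The opportunity exists in any commodity market. Its value depends on how much stock the other traders hold, and on how soon that stock runs out.

Li et al. [2] introduced a model in which these stocks are determined by the traders' own pricing decisions. Its mean-field solution contains three groups of agents, and predicts a turning point below which prices rise steeply. The solution is obtained from first-order conditions, after discarding the reaction of the other agents' demands as a term of order $1/N$. This leaves open whether any agent would actually want to keep the predicted price.

The question has a long history in other models. Logit price competition without capacity limits has pure equilibria under broad conditions [3, 4]. Edgeworth showed that capacity limits can destroy them [5]. The difficulty persists for differentiated products, because demand spills over from rivals who have sold out [6, 7, 8]. The closest work known to us is that of Bénassy [9], who showed in a symmetric model that enough competitors restore the pure equilibrium. Large markets can also have approximate equilibria [10], and existence can be restored by smoothing, through heterogeneous tastes [11] or privately known capacities [12]. The model of [2] has a feature that defeats the large-market remedy. A positive fraction of its agents *choose* to sell exactly their capacity, so the spillover begins with an arbitrarily small price change, however large the market is.

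In this work we determine how much inventory is needed to repair this. Under the assumptions stated below, the critical level is asymptotically $\kappa(\mu)/N^2$, and we give $\kappa$ explicitly. The result is uniform in the mean capacity, down to markets whose whole surplus is only a fixed factor larger than the capacity of one agent. We know of no earlier sharp threshold of this kind, and of no earlier existence proof for this model.

The mechanism has three components. First, balanced agents respond asymmetrically. They absorb a fall in demand by holding stock, but pass a rise in demand on to others. This gives every excess producer a convex kink in its profit, with a jump in slope of order $1/N$. The role of such kinks is known from [6, 7]. Second, inventory spreads the kink over a price interval of width $Nv$. The discarded reaction term therefore contributes a curvature of order $1/(N^2v)$, although its size is only $1/N$. Third, the most dangerous deviation need not be infinitesimal, so the threshold depends on the full nonlinear response of the market.

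## Results

### Model

We use the fully connected model of [2]. There are $N\ge3$ agents with capacities $\Lambda_1\le\dots\le\Lambda_N$, where $\Lambda_1<0$ and the mean capacity $\mu$ is positive. Agent $i$ sets a price $\phi_i\ge0$. Agent $j$ buys from $i\ne j$ the fraction

$$r_{ji}=\frac{w_i}{W_j},\qquad w_i=e^{-\phi_i},\qquad W_j=\sum_{k\ne j}w_k. \tag{1}$$

Sales $s_i$ and demands $\xi_i$ satisfy

$$s_i=\sum_{j\ne i}\xi_jr_{ji},\qquad \xi_i=f(s_i-\Lambda_i),\qquad f(x)=v\ln(1+e^{x/v}), \tag{2}$$

with $f(x)=x^+=\max(x,0)$ when $v=0$. These equations have a unique solution, as shown in the Supplemental Materials (SM). The stock left with agent $i$ is $u_i=\Lambda_i+\xi_i-s_i=f(\Lambda_i-s_i)$, and its profit is

$$\pi_i=\phi_is_i-P_i\xi_i,\qquad P_i=\sum_{j\ne i}r_{ij}\phi_j. \tag{3}$$

An *equilibrium* is a price vector at which no agent can increase its profit by changing its own price, with all flows adjusting through Eq. (2). For $v>0$, a price vector is *stationary* if $\partial\pi_i/\partial\phi_i=0$ for all $i$. For $v=0$, agent $i$ is an excess producer, balanced, or a consumer according as $s_i<\Lambda_i$, $s_i=\Lambda_i$, or $s_i>\Lambda_i$.

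To describe large markets, fix a continuous, strictly positive density $\rho_0$ of mean zero on $[-b_-,b]$. Take its quantiles at levels $(i-1)/(N-1)$, and shift them so that their mean is $\mu$. The rectangular density on $[-1/2,1/2]$ gives the evenly spaced capacities simulated in [2]. Fix $\mu_0<b_-$, $K>0$ and $0<\eta<1$, and assume

$$0<\mu\le\mu_0,\qquad 0\le v\le K\mu,\qquad N\mu\ge(1+\eta)\Lambda_N. \tag{4}$$

Both $\mu$ and $v$ may depend on $N$. The bound $v\le K\mu$ keeps the mean-field price bounded, and allows both the inelastic and the elastic regimes of [2].

### Predictions

We begin with two obstructions that hold for arbitrary capacities and every $N\ge3$. Let $D=\sum_i(-\Lambda_i)^+$, and let $n_+$ be the number of positive capacities.

**Theorem 1.**

*(a) If $N\mu<\Lambda_N$, there is no equilibrium for any $v\ge0$.*

*(b) Let $v=0$. In any equilibrium no agent is balanced, all excess producers sell a common amount $Q\ge D/n_+$, and no capacity lies in $[Q/e,Q]$. In particular, there is no equilibrium if $\Lambda_{i+1}-\Lambda_i\le(1-1/e)D/n_+$ for all $i$.*

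Part (a) is the familiar case of a pivotal supplier. It shows that the last condition in (4) is necessary, apart from the factor $1+\eta$. Part (b) shows that the three-group structure is never an exact equilibrium without inventory.

The threshold is expressed through the zero-inventory mean-field state of [2]. Let $\langle\cdot\rangle$ denote the average over the density $\rho_0(\Lambda-\mu)$. Define $q$, $p$, $s(\Lambda)$ and $\theta(\Lambda)$ by

$$\langle(\Lambda-q)^+\rangle=\mu,\qquad s=\min\{q,\max(\Lambda,qe^{-p})\},\qquad \theta=\frac1p\ln\frac qs,\qquad p\langle s(1-\theta)\rangle=\langle s\rangle, \tag{5}$$

with $q=b$ when $\mu=0$. The solution is unique (SM, Section 4). Here $p$ is the purchasing price, and an agent of capacity $\Lambda$ sells $s$ at the price $1+p\theta$. Excess producers have $\theta=0$ and sell $q$, while consumers have $\theta=1$. For $\mu>0$ put

$$G(t)=-\left\langle\ln\left[\theta+(1-\theta)e^{-st}\right]\right\rangle,\qquad \kappa(\mu)=\sup_{t\ne0}\frac{2q^2\,[\,t-G(t)/G'(0)\,]}{G(t)^2}. \tag{6}$$

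**Theorem 2.** *There are constants $N_0$ and $C$, depending only on $\rho_0,\mu_0,K,\eta$, such that the following hold for $N\ge N_0$ under (4).*

*(a) If $N^2v\le(1-\eta)\kappa(\mu)$, there is no equilibrium.*

*(b) If $N^2v\ge(1+\eta)\kappa(\mu)$, equilibria exist, and they are exactly the stationary points.*

*(c) If $v>0$, stationary points exist, and at each of them no agent can gain more than $C/(N^2\mu)$ by deviating.*

Equation (6) has a simple interpretation. When demand rises by a factor $1+vt$, the market releases the stock $NvG(t)$. An excess producer that raises its price by $x$ withholds about $qx$, so $NvG(t)=qx$. Leaving the mean-field optimum costs it $qx^2/2$. Beyond the linear response, which is already reflected in its price, it gains $qv[t-G(t)/G'(0)]$. The gain exceeds the cost for some $t$ exactly when $N^2v<\kappa$.

To see what happens when resources are scarce, let $p_0$ be the value of $p$ at $\mu=0$, and let $\sigma_0=be^{-p_0}$. Define

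$$\mathcal J(p)=-\int_{\sigma_0}^{b}\rho_0(\Lambda)\ln\left(1-\frac{\ln(\Lambda/\sigma_0)}{p}\right)d\Lambda\quad(p\ge p_0),\qquad J=\mathcal J(p_0). \tag{7}$$

The function $\mathcal J$ decreases strictly from $J$ to $0$. For the rectangular density,

$$p_0\approx1.83,\qquad J=\frac12\int_0^{p_0}\frac{1-e^{-x}}{x}\,dx\approx0.622.$$

**Theorem 3.**

*(a) As $\mu\to0$,*

$$\kappa(\mu)\sim\frac{b}{2J\sqrt{2\rho_0(b)\,\mu}}. \tag{8}$$

*For the rectangular density the right side is approximately $0.284/\sqrt\mu$.*

*(b) Let $\kappa_0=q^2|G''(0)|/G'(0)^3$. Then $\kappa_0\le\kappa$, and for the rectangular density $\kappa_0<\kappa$ whenever $0<\mu<1/2$. If $\mu$ is fixed and $N^2v$ tends to a limit in $(\kappa_0,\kappa)$, then for large $N$ there is no equilibrium, although at every stationary point each agent's price is a strict local maximum of its profit.*

Thus the critical inventory grows from order $N^{-2}$ in an abundant market to order $N^{-3/2}$ when $N\mu$ is of order one. In the scarce limit the critical deviation is a squeeze. The balanced agents hold a total stock $JNv$, and the deviating producer withholds twice this amount. Part (b) resembles a first-order transition, with $\kappa_0$ as the spinodal point.

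Finally, we identify the prices. Write $p_N=\sum_kw_k\phi_k/\sum_kw_k$.

**Theorem 4.** *Let $N\to\infty$, $0<v\to0$ and $\mu\to\mu_\infty$ under (4). Any sequence of stationary points, and hence any sequence of equilibria, behaves as follows.*

*(a) If $\mu_\infty>0$, then $p_N\to p$ and $\max_k|\phi_k-1-p\theta(\Lambda_k)|\to0$, with $p,\theta$ given by Eq. (5) at $\mu_\infty$.*

*(b) If $\mu_\infty=0$ and $\mu/v\to h\in(0,\infty]$, then $p_N\to p_0$ when $h\ge J$, and $p_N\to\mathcal J^{-1}(h)$ when $h<J$. If $h<\infty$, equilibria exist for all large $N$.*

The turning point $\mu/v=J$ found in [2] is therefore a property of exact equilibria. The same constant controls their existence through Eq. (8).

### Comparison with the Simulated Markets

Theorem 1 applies directly to the markets simulated in [2]. The market of their Fig. 2 has $N=100$, $\mu=0.01$ and $v=0$. There $D>12$ and $n_+=51$, so $(1-1/e)D/n_+>0.14$, while the capacity spacing is $1/99$. This market has no equilibrium.

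For their simulations of the turning point, the quoted values are $N=100$ and $v=0.01$. With these values, Theorem 1(a) excludes equilibrium whenever $\mu/v<50/99$. This covers most of the elastic range $0<\mu/v<0.622$.

Neither statement conflicts with the reported price distributions, which come from a stochastic rule of small price steps. Such a rule does not test whether a price is a best response.

## Conclusion

Inventory was introduced in [2] to smooth the rise of prices in a scarce market. We have shown that it also decides whether the market has an equilibrium. Under (4), the required level is asymptotically $\kappa(\mu)/N^2$. This is very small, so the mean-field predictions at fixed positive $v$ are not endangered by the kink. The threshold is nevertheless set by the reaction term that mean-field theory discards, and for rectangular capacities a local stability analysis underestimates it.

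We have not treated the critical windows $N^2v/\kappa\to1$ and $N\mu/\Lambda_N\to1$, and we have not proved uniqueness at finite $N$. Below the threshold it would be interesting to find the mixed equilibria. Since inventory acts like noise in the capacities [2], random pricing may supply the missing smoothing.

## Materials and Methods

All results are analytic and are proved in the SM. We work with the exact finite-$N$ equations, reduced to one aggregate variable as is usual for logit games [13]. Beyond calculus, we use Brouwer's theorem and the following fact [14, Theorem 24.5]. If convex functions $H_N$ converge pointwise to a finite function $H$ on an open interval, $z_N\to z$, and the derivatives exist, then $H_N'(z_N)\to H'(z)$.

# Supplemental Materials

## 1. Clearing and Marginal Profit

Put $W=\sum_kw_k$, $\epsilon_i=w_i/W_i$ and $y=\sum_j\xi_j/W_j$. Equation (2) implies

$$s_i+\epsilon_i\xi_i=yw_i,\qquad \sum_iu_i=N\mu. \tag{S1}$$

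Conversely, suppose that (S1) holds for some real $y$, with $\xi_i=f(s_i-\Lambda_i)$. The second equation says that $\sum s_i=\sum\xi_i$. Summing the first gives $y=\sum\xi_j/W_j$, and Eq. (2) follows.

The first equation makes $s_i$ a continuous, strictly increasing function of $y$, with range $\mathbb R$. Hence $\sum u_i$ decreases from $\infty$ to $0$, strictly while it is positive. The solution is therefore unique. It has $y>0$ because $\xi_1>0$, and it is smooth in the prices when $v>0$.

For $v>0$ define

$$\theta_j=f'(s_j-\Lambda_j)=e^{-u_j/v}=1-e^{-\xi_j/v},\qquad a_j=\frac{w_j(1-\theta_j)}{1+\epsilon_j\theta_j},$$

$$A_i=\sum_{j\ne i}a_j,\qquad R_i=\frac1{s_iA_i}\sum_{j\ne i}a_j\xi_jr_{ji}^2.$$

Since $\xi_jr_{ji}\le s_i$, we have $0<R_i\le\max_{j\ne i}r_{ji}<1$. We will often use the bound $(1-\theta_j)\xi_j=\xi_je^{-\xi_j/v}\le v$.

Let a dot denote $\partial/\partial\phi_i$. Differentiating (S1) gives

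$$(1+\epsilon_i\theta_i)\dot s_i=w_i\dot y-s_i,\qquad (1+\epsilon_j\theta_j)\dot s_j=w_j\left(\dot y-\frac{\xi_jw_i}{W_j^2}\right)\quad(j\ne i), \tag{S2}$$

together with $\sum_j(1-\theta_j)\dot s_j=0$. Solving these equations,

$$\dot y=\frac{s_i}{w_i}\,\frac{a_i+A_iR_i}{a_i+A_i}>0,\qquad \dot s_i=-\frac{s_i}{m_i}, \tag{S3}$$

where

$$m_i=\frac{(1+\epsilon_i\theta_i)(1+a_i/A_i)}{1-R_i}=\frac{1+\epsilon_i\theta_i+(1-\theta_i)w_i/A_i}{1-R_i}>1. \tag{S4}$$

Since $P_i$ does not depend on $\phi_i$,

$$\dot\pi_i=\frac{s_i}{m_i}\,g_i,\qquad g_i=m_i+\theta_iP_i-\phi_i. \tag{S5}$$

As $g_i>0$ at $\phi_i=0$, every equilibrium with $v>0$ is stationary.

## 2. Markets of Any Size

**Proof of Theorem 1(a).** At all prices, $s_N\ge\Lambda_N-u_N\ge\Lambda_N-N\mu>0$ and $\xi_N\le s_N+v$. Hence $\pi_N\ge(\phi_N-P_N)s_N-P_Nv$, which tends to infinity with $\phi_N$. ∎

**Proof of Theorem 1(b).** When $v=0$, the quantities $s_j-\Lambda_j$ and $yw_j-\Lambda_j$ have the same sign, and $s_j=yw_j$ unless $j$ is a consumer. Thus (S1) gives

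$$\sum_j\min(yw_j,\Lambda_j)=0. \tag{S6}$$

Consider an equilibrium. Let $W_E$ and $W_B$ be the sums of $w_j$ over the excess producers and the balanced agents. There is an excess producer $i$, since $\mu>0$. Its profit is locally $\phi_iyw_i$.

By (S6), a small rise in $\phi_i$ cannot lower $y$, and leaves $yW_E$ constant. A small fall cannot raise $y$, and leaves $y(W_E+W_B)$ constant. The right and left derivatives of $\pi_i$ are therefore

$$s_i\left[1-\phi_i\left(1-\frac{w_i}{W_E}\right)\right]\qquad\text{and}\qquad s_i\left[1-\phi_i\left(1-\frac{w_i}{W_E+W_B}\right)\right].$$

The first is nonpositive, which forces $\phi_i>0$. The second must then be nonnegative. Hence $W_B=0$ and $\phi_i(1-e^{-\phi_i}/W_E)=1$. The left side of this equation is strictly increasing in $\phi_i$ wherever it is positive. All excess producers thus have a common price $\phi_E$ and common sales $Q=ye^{-\phi_E}$. Their capacities exceed $Q$.

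We claim that every consumer has capacity below $Q/e$. If there is only one consumer, its capacity is negative. Otherwise each consumer $j$ has $s_j>0$. By (S6), $y$ is locally independent of $\phi_j$, and

$$s_j=(yW_j+\Lambda_j)\frac{w_j}{W},\qquad \pi_j=(\phi_j-P_j)s_j+P_j\Lambda_j.$$

The right derivative of $\pi_j$ is nonpositive, so $1\le(\phi_j-P_j)(1-w_j/W)=\phi_j-p_N$. Since $p_N$ is an average of all prices, this implies $p_N\ge\phi_E$. Hence $\Lambda_j<yw_j\le Q/e$, as claimed.

Finally, (S6) gives $D=\sum_{\Lambda_j>0}\min(yw_j,\Lambda_j)\le n_+Q$. There are capacities on both sides of $[Q/e,Q]$, so some consecutive pair differs by more than $(1-1/e)D/n_+$. ∎

## 3. Stationary Prices

From now on (4) holds, $v>0$, and $N$ is large. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, do not depend on $N,\mu,v$ or on the agent. The capacity spacings are $\asymp1/N$, and $\mu\ge c/N$. Write $q_N=y/e$.

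**Lemma S1.** *Stationary points exist. At each of them $y\asymp1$, and for all $k$,*

$$1\le\phi_k\le C,\qquad A_k\ge cN,\qquad s_k\le yw_k\le q_N, \tag{S7}$$

$$\phi_k=1+p_N\theta_k+O(1/N),\qquad s_k=q_Ne^{-p_N\theta_k}+O(1/N), \tag{S8}$$

$$p_N\sum_js_j(1-\theta_j)=\sum_js_j+O(1), \tag{S9}$$

$$0\le u_k-(\Lambda_k-q_N)^+\le C\left(N^{-1}+\sqrt v\right), \tag{S10}$$

$$\Lambda_N-q_N\le C\sqrt\mu,\qquad u_k\le C\sqrt\mu. \tag{S11}$$

**Proof.** *Bounds valid at every price vector.* For each $k$,

$$cN\le D\le\sum_j\xi_j=\sum_js_j\le yW_k+s_k\le2yW_k+\Lambda_k,$$

where we used $s_k\le\Lambda_k+\xi_k$ and $\xi_k\le yW_k$. Also, $P_k+\ln W_k$ is the entropy of the distribution $(r_{kj})_j$, so it is at most $\ln N$. Hence

$$yW_k\ge cN,\qquad P_k\le\ln y+C. \tag{S12}$$

Next, $u_k\le\Lambda_N+v$, so (4) gives

$$\sum_{j\ne k}u_j\ge cN\mu. \tag{S13}$$

Thus at least two agents have $u_j\ge c\mu$. Call them *holders*. Since $v\le K\mu$, a holder has $\theta_j\le1-c$, and hence $\xi_j\le C$ and $s_j\le C$. The identity $yw_j[1-\xi_j/(yW_j)]=s_j$ then gives $yw_j\le C$.

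*An upper bound on prices.* Suppose that $\phi_k\le m_k+\theta_kP_k$ for all $k$. Of two holders, let $i$ be one with the smaller value of $a_i$, so that $a_i\le A_i$. By (S12), $\epsilon_i$ and all $r_{ji}$ are $O(1/N)$. Hence $m_i\le3$, and

$$\ln y-C\le\phi_i\le3+(1-c)(\ln y+C).$$

This gives $y\le C$. Together with (S12) and $W_k\le N$, it yields $y\asymp1$, $W_k\asymp N$, $P_k\le C$ and $\epsilon_k,R_k=O(1/N)$ for all $k$.

Every agent with $a_k\le A_k$ now has $m_k\le3$, and so $\phi_k\le C$. At most one agent has $a_k>A_k$. For that agent there is a holder $j\ne k$ with a bounded price, so $A_k\ge a_j\ge c$ and again $\phi_k\le C$. All prices are therefore at most some constant $C_1$.

*Existence.* Take $M>C_1$. By Brouwer's theorem, the map $\phi\mapsto(\min\{M,m_k+\theta_kP_k\})_k$ has a fixed point in $[0,M]^N$. The bound just proved applies to this point. Its prices are below $M$, so it is stationary.

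*Estimates.* At a stationary point $\phi_k=m_k+\theta_kP_k\ge1$ and $P_k=p_N+O(1/N)$. Multiplying by $w_k$ and summing,

$$p_N\sum_kw_k(1-\theta_k)=\sum_kw_km_k+O(1)\ge cN.$$

Hence $A_k\ge cN$ and $m_k=1+O(1/N)$. Since $s_k=yw_k+O(1/N)$, we obtain (S7)-(S9).

Let $\zeta=u_k-(\Lambda_k-q_N)^+$. Then $0<\zeta\le u_k$, because $s_k\le q_N$. We have

$$u_k\le(\Lambda_k-s_k)^++v,\qquad s_k\ge q_N-C\theta_k-C/N,\qquad \theta_k\le v/u_k.$$

Hence $\zeta\le v+C/N+Cv/\zeta$, which proves (S10). It also follows that $N\mu\ge\sum_k(\Lambda_k-q_N)^+\ge cN[(\Lambda_N-q_N)^+]^2$. This and (S10) give (S11). ∎

## 4. The Small $v$ Limit

The first equation in (5) determines $q>0$. With $\sigma=qe^{-p}$, the last equation becomes

$$\langle k(s/\sigma)\rangle=0,\qquad k(x)=x(\ln x-1),\qquad \frac s\sigma=\max\left\{1,\frac{\min(\Lambda,q)}\sigma\right\}. \tag{S14}$$

The function $k$ increases on $[1,\infty)$. Hence $\langle k(s/\sigma)\rangle$ decreases strictly from $\infty$ to $-1$ as $\sigma$ runs over $(0,q]$. So $p$ is unique, and $(q,p)$ is continuous in $\mu\in[0,\mu_0]$.

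Consider stationary points with $N\to\infty$, $v\to0$ and $\mu\to\mu_\infty$. Pass to a subsequence along which $q_N\to\bar q>0$ and $p_N\to\bar p\ge1$. For each $k$, one of the following holds:

- $|s_k-\Lambda_k|\le\sqrt v$;
- $s_k>\Lambda_k$ and $\theta_k=1-o(1)$;
- $s_k<\Lambda_k$ and $\theta_k=o(1)$.

By (S8), it follows that uniformly in $k$,

$$s_k=s(\Lambda_k)+o(1),\qquad \theta_k=\theta(\Lambda_k)+o(1), \tag{S15}$$

where $s$ and $\theta$ are the functions in Eq. (5) with parameters $\bar q,\bar p$. By (S9) and (S10), these parameters satisfy (S14) and $\langle(\Lambda-\bar q)^+\rangle=\mu_\infty$.

**Proof of the limits in Theorem 4.** If $\mu_\infty>0$, uniqueness gives $(\bar q,\bar p)=(q,p)$. This proves part (a).

If $\mu_\infty=0$, then $\bar q\ge b$, and (S14) does not depend on $\bar q$. Hence $\bar qe^{-\bar p}=\sigma_0$ and $\bar p\ge p_0$. By (S1),

$$\frac\mu v=-\frac1N\sum_k\ln\theta_k.$$

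If $\bar p>p_0$, the $\theta_k$ are bounded away from zero, and (S15) gives $h=\mathcal J(\bar p)<J$. If $\bar p=p_0$, Fatou's lemma gives $h\ge J$. These two alternatives determine $\bar p$ as stated in part (b). ∎

Existence in part (b) is proved in Section 7.

## 5. Response to a Single Deviation

Fix a stationary point, and mark its values by stars. The symbols $q_N$ and $p_N$ continue to refer to this point. Let agent $i$ charge $\phi_i^*+x\ge0$, and write $g=g_i$. Put

$$\ell=\frac1{N\sqrt\mu},\qquad\text{so that}\qquad \frac cN\le\ell\le\frac C{\sqrt N}.$$

For every $x$ we have $W_j\asymp N$ for all $j$. Also $y\asymp1$, by (S12) and the existence of a holder $j\ne i$. Hence all demands are bounded and $s_i\asymp w_i$. Since $a_j\xi_j\le v$,

$$R_i=O\big(v/(NA_i)\big). \tag{S16}$$

Write $y=y^*(1+vt)$. By (S3), $t$ increases with $x$. Let $\tilde s_j=y^*w_j$ and $\tilde\theta_j=f'(\tilde s_j-\Lambda_j)$, and define

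$$G_N(t)=\frac1{Nv}\sum_{j\ne i}\left[f(\Lambda_j-y^*w_j)-f(\Lambda_j-yw_j)\right]=-\frac1N\sum_{j\ne i}\ln\left[\tilde\theta_j+(1-\tilde\theta_j)e^{-\tilde s_jt}\right]. \tag{S17}$$

This function is increasing and concave, and its first three derivatives are $O(1)$.

For arguments between $s_j$ and $yw_j=s_j+\epsilon_j\xi_j$, we have $1-f'\le1-\theta_j$ and $f''\le(1-\theta_j)/v$. Since $(1-\theta_j)\xi_j\le v$, replacing $s_j$ by $yw_j$ changes $\theta_j$ by $O(1/N)$ and $u_j$ by $O(v/N)$. Therefore

$$y^*A_i=NG_N'(t)+O(1),\qquad y^{*2}\sum_{j\ne i}w_j^2\theta_j(1-\theta_j)=N|G_N''(t)|+O(1). \tag{S18}$$

In particular $G_N'(0)\ge c$. Conservation of the total stock, with (S3), gives

$$z:=G_N(t)=\frac{u_i-u_i^*}{Nv}+O(1/N)=\frac1{Nv}\int_0^x(1-\theta_i)\frac{s_i}{m_i}\,dx'+O(1/N). \tag{S19}$$

**Lemma S2.** *For every $x$, $A_i\ge c/\ell$. A best response exists, every best response has $|x|\le C\ell$, and its gain is at most $C\ell^2$.*

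**Proof.** For $x\le0$, concavity of $G_N$ and (S18) give $A_i\ge cN$.

For $x\ge0$ we have $y\ge y^*$, so $u_j\le u_j^*+O(v/N)\le C\sqrt\mu$ for $j\ne i$. Hence

$$1-\theta_j=1-e^{-u_j/v}\ge\frac{u_j}{u_j+v}\ge\frac{c\,u_j}{\sqrt\mu}.$$

Summing and using (S13) gives $A_i\ge cN\sqrt\mu$.

It follows that $m_i=1+O(\ell)$ for all $x$. Since $g(0)=0$,

$$g(x)=-x+(m_i-m_i^*)-P_i(\theta_i^*-\theta_i).$$

By (S3), $\theta_i^*-\theta_i$ has the sign of $x$. So $g\le-x+C\ell$ for $x\ge0$, and $g\ge-x-C\ell$ for $x\le0$. The remaining claims follow from (S5). ∎

Lemmas S1 and S2 prove Theorem 2(c).

Introduce the scaled variables and the convex function

$$X=\frac x{Nv},\qquad \omega_N=\frac{Nv}\ell=N^2v\sqrt\mu,\qquad H_N(z)=\sqrt\mu\left[G_N^{-1}(z)-\frac z{G_N'(0)}\right].$$

Note that $H_N(0)=H_N'(0)=0$. On any window $|x|\le C\ell$, we have $s_i/m_i=s_i^*(1+o(1))$ and $y^*w_i=s_i^*+o(1)$. Lemma S2, (S16) and (S18) give $R_i=o(\ell)$ and $w_i/A_i=s_i^*/(NG_N'(t))+o(\ell)$. Substituting into (S4), we find uniformly on the window

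$$\frac g\ell=-\omega_NX+(1-\theta_i^*)s_i^*H_N'(z)-\big(P_i+O(\ell)\big)\frac{\theta_i^*-\theta_i}\ell+o(1). \tag{S20}$$

Here $H_N'(z)=O(1)$ and $P_i\ge1$.

The additive error in (S20) does not control very small deviations. For those we need a bound on the derivative.

**Lemma S3.** *Suppose that $N^2v\ge c$, $|x|\le C\ell$ and $X=o(1)$. Then*

$$\dot g\le-1+\frac{\kappa_N}{N^2v}+o(1),\qquad \kappa_N=\frac{q_N^2|G_N''(0)|}{G_N'(0)^3}=O(1).$$

**Proof.** By (S19), $z=o(1)$. Since $G_N'(0)\ge c$ and $G_N''=O(1)$, also $t=o(1)$, and so $A_i\asymp N$. Equations (S2), (S3) and (S16) give

$$0<\dot y\le\frac{s_i+o(1)}{A_i},\qquad \dot s_j=O(1/N)\quad(j\ne i).$$

Now use $\dot\theta_j=\theta_j(1-\theta_j)\dot s_j/v$, $\dot\epsilon_j=O(N^{-2})$ and $(1-\theta_j)\xi_j\le v$. For $j\ne i$ we obtain

$$\dot a_j=-\big(1+O(1/N)\big)\,w_j^2\theta_j(1-\theta_j)\frac{\dot y}v+O(N^{-2}).$$

Summing, and using (S18) and $s_i,y^*w_i\le q_N+o(1)$,

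$$\dot A_i=O(1/v),\qquad -\frac{w_i\dot A_i}{A_i^2}\le\frac{\kappa_N}{N^2v}+o(1).$$

Next consider

$$R_i=\frac{w_i^2}{s_iA_i}\sum_{j\ne i}\frac{a_j\xi_j}{W_j^2}=O(v/N^2).$$

The estimates above show that each $a_j\xi_j$ has derivative $O(1/N)$. Hence the sum has derivative $O(N^{-2})$, and

$$\dot R_i=O(N^{-3})+R_i\,O\big(1+|\dot A_i|/A_i\big)=O(N^{-2}).$$

Differentiating (S4) and (S5) now gives

$$\dot g=-1+\big(P_i+O(1/N)\big)\dot\theta_i-(1+o(1))(1-\theta_i)\frac{w_i\dot A_i}{A_i^2}+o(1).$$

Since $\dot\theta_i\le0$, the lemma follows. ∎

## 6. The Regime of Critical Inventory

For $\mu>0$, the function $G$ in Eq. (6) is a strictly concave, increasing bijection of $\mathbb R$. The excess producers alone give $G'\ge c\sqrt\mu$. Define

$$H^\mu(z)=\sqrt\mu\left[G^{-1}(z)-\frac z{G'(0)}\right]\quad(\mu>0),\qquad H^0(z)=\frac{(z-J)^+}\gamma,\qquad \gamma=b\sqrt{2\rho_0(b)}.$$

**Lemma S4.** *Let $N\to\infty$ and $\mu\to\mu_\infty$, with $\omega_N$ bounded. For any stationary points and any choice of the agent $i$, we have $q_N\to q(\mu_\infty)$, $\Lambda_N-q_N\ge c\sqrt\mu$, and $H_N\to H^{\mu_\infty}$ pointwise on $\mathbb R$. If $\mu_\infty>0$, then also $\kappa_N\to\kappa_0(\mu_\infty)$.*

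**Proof.** We have $v\le CN^{-3/2}$, so Section 4 applies. If $\mu_\infty>0$, then by (S15) $G_N$ and its derivatives converge to those of $G$, and all the claims follow.

Suppose that $\mu_\infty=0$. Put $d=N^{-3/4}$. Then $\sqrt v\le Cd$, $d=o(\sqrt\mu)$ and $v=o(\mu)$. Call agent $j$ *low* if $\Lambda_j<q_N-d$, *high* if $\Lambda_j>q_N+d$, and *middle* otherwise.

For a low agent, either $\theta_j^*\ge1/2$ or $\Lambda_j\ge s_j^*\ge q_N-C\theta_j^*-C/N$. In both cases

$$\tilde\theta_j\ge\theta_j^*\ge c\,(q_N-\Lambda_j). \tag{S21}$$

The logarithm is integrable and the spacings are $\asymp1/N$. Hence the low agents hold a total stock $-v\sum\ln\theta_j^*=O(Nv)=o(N\mu)$. By (S11) there are $O(N\sqrt\mu)$ other agents, and by (S10) each of them holds $(\Lambda_j-q_N)^++O(d)$. Therefore

$$\frac1N\sum_j(\Lambda_j-q_N)^+\sim\mu.$$

Near the top, the spacings are asymptotic to $1/(N\rho_0(b))$, and $N\sqrt\mu\to\infty$. It follows that $\Lambda_N-q_N\sim\sqrt{2\mu/\rho_0(b)}$, and that the fraction of high agents is asymptotic to $\sqrt{2\rho_0(b)\mu}$. In particular $q_N\to b$ and $p_N\to p_0$.

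Now take $t=\tau/\sqrt\mu$ with $\tau>0$ fixed. The summand $-\ln[\tilde\theta_j+(1-\tilde\theta_j)e^{-\tilde s_jt}]$ in (S17) lies between $0$ and $\min(\tilde s_jt,-\ln\tilde\theta_j)$. The three classes contribute to $G_N(t)$ as follows.

- The low agents contribute $-\langle\ln\theta\rangle+o(1)=J+o(1)$. This follows from (S15), with (S21) providing domination.
- The middle agents contribute $O(dt)=o(1)$.
- A high agent has $\tilde\theta_j\le e^{-d/v}$, and $vt=O(1/N)=o(d)$. Its summand is therefore $\tilde s_jt+o(1)$, with $\tilde s_j\to b$. These agents contribute $\gamma\tau+o(1)$.

Omitting agent $i$ changes the total by $O(t/N)=o(1)$. Thus

$$G_N(\tau/\sqrt\mu)\to J+\gamma\tau\qquad(\tau>0). \tag{S22}$$

By monotonicity, $\sqrt\mu\,G_N^{-1}(z)\to(z-J)^+/\gamma$ for $z\ge0$. For $z<0$ we have $0\le H_N(z)\le\sqrt\mu\,|z|/G_N'(0)$. Since $G_N'(0)\ge c$, we conclude that $H_N\to H^0$. ∎

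**Proof of Theorem 3(a).** Put

$$\omega_c(\mu)=\sup_{z\ne0}\frac{2q^2H^\mu(z)}{z^2}.$$

Then $\omega_c(\mu)=\sqrt\mu\,\kappa(\mu)$ for $\mu>0$. We show that $\omega_c$ is continuous on $[0,\mu_0]$.

At positive $\mu$, $H^\mu(z)$ is clearly continuous in $\mu$. As $\mu\to0$, the excess producers contribute $\gamma\tau+o(1)$ to $G(\tau/\sqrt\mu)$. The other agents contribute $J+o(1)$ by dominated convergence, since $\theta\ge c(q-\Lambda)$. So $H^\mu\to H^0$, exactly as after (S22). By convexity, the convergence in $\mu$ is locally uniform in $z$ in both cases.

Large $z$ is controlled by the bound $H^\mu(z)\le C|z|$, which follows from $G'\ge c\sqrt\mu$ and $G'(0)\ge c$. On a fixed neighborhood of $z=0$, the second derivative $\sqrt\mu\,(G^{-1})''(z)$ is jointly continuous in $z$ and $\mu\in[0,\mu_0]$. This controls small $z$. Hence $\omega_c$ is continuous, and it is positive.

At $\mu=0$ the supremum is attained at $z=2J$, and equals $b^2/(2J\gamma)$. This is Eq. (8). ∎

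## 7. The Threshold

In both parts we argue by contradiction along a sequence with $N\to\infty$. We pass to a subsequence with $\mu\to\mu_\infty$ and $\omega_N\to\omega\in[0,\infty]$. Write $H$, $q$ and $\omega_c$ for the values at $\mu_\infty$.

**Proof of Theorem 2(a).** The case $v=0$ follows from Theorem 1(b), because $D/n_+\ge c$ and the spacings are $O(1/N)$.

Suppose then that there are equilibria with $v>0$ and $\omega<\omega_c$. Choose $X_0$ such that

$$H(qX_0)>\omega X_0^2/2.$$

If $\mu_\infty=0$, then necessarily $X_0>0$. Let the deviating agent be $i=N$, and let $X$ lie between $0$ and $X_0$. Then $|x|\le C\ell$.

If $X\ge0$, we have $s_N\le q_N$. If $X<0$, we have $s_N\le q_N+o(1)$ and $\mu_\infty>0$. In both cases Lemma S4 gives $u_N\ge c\sqrt\mu$. Hence

$$\theta_N\le\frac v{u_N}\le CNv\,\ell=o(\ell).$$

Thus $s_N^*\to q$, and (S19) gives $z\to qX$. By (S20) and convexity, $g/\ell$ converges boundedly to $-\omega X+qH'(qX)$ for almost every $X$. Integrating (S5), the gain from the deviation $x=NvX_0$ is

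$$Nv\,\ell\,q\left[H(qX_0)-\frac{\omega X_0^2}2+o(1)\right]>0.$$

This is a contradiction. The argument includes the case $\omega=0$. ∎

**Proof of Theorem 2(b).** By Lemma S1, it suffices to show that every stationary point is an equilibrium. Suppose instead that $\omega>\omega_c$, and that some agent $i$ has a best response $x_N$ with a positive gain. By Lemma S2, $|x_N|\le C\ell$, so $X_N=x_N/(Nv)$ satisfies $|X_N|\le C/\omega_N$. Pass to a subsequence with $X_N\to X_0$.

*Case $X_0\ne0$.* Then $\omega<\infty$, and Lemma S4 applies. For $X$ between $0$ and $X_N$, (S19) shows that $z$ lies between $0$ and $qX+o(1)$. We now use three facts in (S20):

- $H_N'$ is increasing and vanishes at $0$;
- $0\le(1-\theta_i^*)s_i^*\le q_N$;
- the term containing $\theta_i^*-\theta_i$ has the sign opposite to $X$.

They show that $\operatorname{sgn}(X)\,g/\ell$ is bounded above, and that for almost every $X$ its upper limit is at most $\operatorname{sgn}(X)[-\omega X+qH'(qX)]$. By Fatou's lemma, the gain is at most

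$$Nv\,\ell\,s_i^*\left[H(qX_0)-\frac{\omega X_0^2}2+o(1)\right].$$

This is negative, since $H(qX_0)\le\omega_cX_0^2/2$.

*Case $X_0=0$.* Lemma S3 applies throughout the interval between $0$ and $x_N$. If $N^2v\to\infty$, it gives $\dot g<0$ there.

Otherwise, pass to a subsequence along which $N^2v$ is bounded. Then $\mu_\infty>0$ by Eq. (8), and Lemma S4 gives $\kappa_N\to\kappa_0$. The ratio in Eq. (6) tends to $\kappa_0$ as $t\to0$, so $\kappa_0\le\kappa$. Since $N^2v\ge(1+\eta)\kappa(\mu)$, we again have $\dot g<0$.

As $g(0)=0$, the gain is negative. Both cases contradict the choice of $x_N$. ∎

**Existence in Theorem 4(b).** If $h<\infty$, then $v\asymp\mu$, and so $N^2v\sqrt\mu\ge c\sqrt N$. Since $\sqrt\mu\,\kappa(\mu)$ is bounded, Theorem 2(b) applies. ∎

## 8. The Rectangular Distribution and Local Optimality

**Proof of Theorem 3(b).** We have already seen that $\kappa_0\le\kappa$. Suppose that $\mu$ is fixed and that the limit of $N^2v$ lies in $(\kappa_0,\kappa)$. Lemmas S3 and S4 give $\dot g(0)<0$ for every agent at every stationary point, so each price is a strict local maximum. Theorem 2(a), with $\eta$ small enough, excludes equilibrium.

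It remains to prove the strict inequality for the rectangular density. The balanced agents have $\Lambda=s=qe^{-p\theta}$ with $0<\theta<1$. Hence

$$G'''(0)=-\left\langle s^3\theta(1-\theta)(1-2\theta)\right\rangle=-pq^4\int_0^1e^{-4p\theta}\,\theta(1-\theta)(1-2\theta)\,d\theta.$$

Pairing $\theta$ with $1-\theta$ shows that the integral is positive. So $T=G^{-1}$ satisfies

$$T'''(0)=\frac{3G''(0)^2-G'(0)G'''(0)}{G'(0)^5}>0.$$

With $z=G(t)$, the ratio in Eq. (6) equals $\kappa_0+q^2T'''(0)z/3+O(z^2)$. It exceeds $\kappa_0$ for small $z>0$. ∎

Finally, we evaluate the constants for this density. At $\mu=0$, Eq. (S14) integrates to

$$p_0=\frac32+2e^{-p_0}+\frac12e^{-2p_0},$$

which is the equation for the critical price in [2]. Substituting $\Lambda=e^{-x}/2$ in Eq. (7) and integrating by parts,

$$J=\frac12\int_0^{p_0}e^{-x}\ln\frac{p_0}x\,dx=\frac12\int_0^{p_0}\frac{1-e^{-x}}x\,dx.$$

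Numerically $p_0\approx1.833$ and $J\approx0.622$, so the coefficient in Eq. (8) is $1/(4\sqrt2\,J)\approx0.284$.
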